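\documentclass{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\one}{\boldsymbol 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ilr}{ilr}
\DeclareMathOperator{\clr}{clr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp limits of maximum-variance unmixing in Bayes Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patan\`e, Greven and Menafoglio identify the vertices of a noiseless random mixture by maximising the total variance of its proportions, under an assumption called tightness. We study how far this principle extends for $m\ge3$ vertices. For ilr-normal proportions and the ilr total variance, each covariance matrix either gives tightness for every mean or admits no maximiser at all for a non-empty open set of means. The first case holds whenever the condition number is at most $m/(m-2)$, and this constant is optimal. We then show that no choice of $m-1$ coordinates makes the generating vertices a maximiser for every mixture with those vertices in its support, unless the coordinates are constant. With $m$ coordinates, the only non-constant choice that does so is the square-root map, up to a similarity. The last two statements assume only Borel measurability of the coordinates.
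\end{abstract}

\section{Introduction}

Many data objects are blends of a few pure constituents. A pixel in a hyperspectral image, for instance, combines the signatures of the materials that it covers. Observations of this kind lie in a simplex, and unmixing aims to recover its vertices. Since every larger simplex also contains the observations, a rule for choosing among the candidates is needed.

In this work, we study the rule proposed by Patan\`e, Greven and Menafoglio \cite{PGM} for mixtures of densities. They express the $m$ proportions in $m-1$ coordinates and select the simplex for which these coordinates have the largest total variance. Their Theorem~1 states that the rule recovers the generating vertices if these belong to the support of the data and the mixture is \emph{tight}. Tightness is supported in \cite{PGM} by an informal argument, with a warning about strongly correlated proportions, but is not verified for any distribution. We ask when it holds in the model adopted there, where the isometric log-ratio (ilr) coordinates are Gaussian, and whether other coordinates would make it unnecessary.

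For the first question, we characterise the covariance matrices that give tightness for every mean. They include all matrices of condition number at most $m/(m-2)$, and no larger constant has this property. Every other covariance matrix admits means for which the supremum of the total variance is not attained, so that maximising it drives a vertex to infinity. For $m\ge5$, there are covariance matrices of any condition number above $m/(m-4)$ for which this happens at every mean. The anisotropy that the rule is guaranteed to tolerate is therefore of order $1/m$.

For the second question, we prove a lower bound on the number of coordinates. Let $m\ge3$, and suppose that a non-constant Borel map makes the generating vertices a maximiser for all mixtures having those vertices in their support. Then the map needs at least $m$ coordinates, one more than \cite{PGM} allows. If it has exactly $m$, it is $p\mapsto(\sqrt{p_1},\dots,\sqrt{p_m})$ up to a similarity. For regular smooth maps with $m-1$ coordinates, the counterexamples can be taken ilr-normal. This covers the $\alpha$-transformations \cite{Tsagris,Clarotto} mentioned in \cite{PGM} as an alternative to the ilr.

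The closest results in unmixing concern volumes. Minimising the volume of the simplex identifies it when the proportions are sufficiently scattered \cite{Lin,Fu}, and so does maximising the volume of the proportions \cite{Tatli,VuThanh}. These arguments use the multiplicativity of the determinant, which has no counterpart for a trace computed in non-linear coordinates. For the latter criterion we know of no guarantee other than that of \cite{PGM}.

Our second question turns out to belong to information geometry, since it asks which Euclidean distances on the simplex are contracted by all stochastic matrices. The Hellinger distance is the classical example, and the ordinary Euclidean distance is a classical non-example \cite{Bengtsson}. Erb and Ay \cite{ErbAy} proved that the log-ratio distance does not increase when parts are amalgamated; the matrices arising here may also split parts. Chentsov's theorem \cite{Chentsov,Campbell} singles out the Fisher metric among monotone Riemannian metrics on the simplices of all sizes. It presupposes a Riemannian structure and determines only infinitesimal distances. We work on a single simplex, derive the Riemannian structure, and determine the embedding itself in the least possible dimension.

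The plan of the article is the following. Section~\ref{sec:background} recalls the framework. Section~\ref{sec:normal} treats ilr-normal mixtures, and Section~\ref{sec:coordinates} treats general coordinates. The proofs are in Appendices~\ref{app:normal} and~\ref{app:coordinates}.

\section{Theoretical background}
\label{sec:background}

\subsection{Compositions}

Throughout, $m\ge3$. Let $S^m\subset\R^m$ be the probability simplex, $e_1,\dots,e_m$ its vertices and $S^m_+$ its relative interior. A prime denotes transposition. Let $P$ be the orthogonal projector onto $\R^m_0=\{v\in\R^m:\one'v=0\}$. An $m\times m$ matrix is \emph{stochastic} if its columns lie in $S^m$, and $\mathcal A$ denotes the set of invertible stochastic matrices. This set is dense among stochastic matrices, because $(1-\epsilon)A+\epsilon I$ is singular for only finitely many $\epsilon$.

For $p\in S^m_+$, put $\clr(p)=P\log p$, and let $\ilr(p)\in\R^{m-1}$ be its coordinates in a fixed orthonormal basis of $\R^m_0$ \cite{Egozcue}. The \emph{variation matrix} of a random composition $\bp$ has entries $T_{ab}=\Var\log(p_a/p_b)$, and satisfies \cite{Aitchison}
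\begin{equation}
\tr\Cov(\ilr\bp)=\frac1m\sum_{a<b}T_{ab}.
\label{eq:totvar}
\end{equation}
We call $\bp$ \emph{ilr-normal} if $\ilr(\bp)\sim\mathcal N_{m-1}(\mu,\Sigma)$ with $\Sigma$ positive definite.

\subsection{Random mixtures and minimal representations}

Let $h_1^*,\dots,h_m^*$ be linearly independent in the Bayes Hilbert space $(B^2(I),\oplus,\odot)$ \cite{Boogaart}; any other Hilbert space would serve equally well. We consider the noiseless mixture
\[
G=\bigoplus_{j=1}^m p_j\odot h_j^*,\qquad \bp\in S^m_+\ \text{almost surely}.
\]
We always impose the \emph{Probabilistic Pure Pixel} (3P) assumption of \cite{PGM}: each $e_j$ belongs to the support of $\bp$. Every ilr-normal law satisfies it.

A \emph{representation} of $G$ consists of $m$ linearly independent vertices whose convex hull contains $G$ almost surely, together with the law of the corresponding proportions. We call the one with vertices $h_j^*$ the \emph{generating} representation. Given a Borel map $\psi:S^m_+\to\R^N$, write $\Sigma_{\bp}=\Cov\psi(\bp)$. A representation is \emph{minimal} if its total variance $\tr\Sigma_{\bp}$ is the largest among all representations. In \cite{PGM}, $N=m-1$ and vertices are taken up to relabelling. This presupposes that the total variance does not depend on the labels, as is the case for $\psi=\ilr$.

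\begin{definition}[Tightness \cite{PGM}]
$G$ is \emph{tight} if it has a representation, with hull $\mathcal M_0$, for which the following hold.
\begin{enumerate}[(T1)]
\item Any representation whose total variance is at least that of $\mathcal M_0$ has its hull inside $\mathcal M_0$.
\item Of two representations with strictly nested hulls inside $\mathcal M_0$, the one with the smaller hull has the strictly larger total variance.
\end{enumerate}
\end{definition}

\begin{proposition}
\label{prop:rep}
Assume 3P.
\begin{enumerate}[(a)]
\item The representations of $G$ are those with vertices $h^*A^{-1}$ and proportions $A\bp$, for $A\in\mathcal A$, where $h^*=(h_1^*,\dots,h_m^*)$. The generating one corresponds to permutation matrices.
\item If total variances are finite and independent of the labels, then $G$ is tight if and only if the generating representation is the unique minimal one.
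\end{enumerate}
\end{proposition}

Under 3P, tightness is thus equivalent to the conclusion of \cite[Theorem~1]{PGM}. The reach of that theorem depends entirely on when $\tr\Sigma_{A\bp}<\tr\Sigma_{\bp}$ for all $A\in\mathcal A$ other than permutations.

\section{Tightness of ilr-normal mixtures}
\label{sec:normal}

In this section, $\psi=\ilr$ and $\bp$ is ilr-normal with parameters $(\mu,\Sigma)$. We write $\zeta=\ilr^{-1}(\mu)$ and $\Gamma=\Cov(\clr\bp)$. Note that $\Gamma\one=0$, and that the eigenvalues of $\Gamma$ on $\R^m_0$ are those of $\Sigma$.

\paragraph{An exact criterion}
For a vector $n$ of $m$ non-negative integers summing to $m$, define
\[
s(n)=\frac1m\sum_{a<b}n_an_bT_{ab},\qquad s^*=\max_n s(n).
\]
These numbers depend only on $\Sigma$. By \eqref{eq:totvar}, $s(n)$ is the total variance of the composition in which part $a$ is listed $n_a$ times. In particular, $s(\one)=\tr\Sigma$.

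\begin{theorem}[Identification or non-existence]
\label{thm:dichotomy}
Fix a positive definite $\Sigma$. Then $\sup_\mu\sup_{A\in\mathcal A}\tr\Sigma_{A\bp}=s^*$. Moreover:
\begin{enumerate}[(a)]
\item If $s^*=\tr\Sigma$, then $G$ is tight for every $\mu$.
\item If $s^*>\tr\Sigma$, let $n$ attain $s^*$. There is $\epsilon_0>0$ such that $G$ has no minimal representation whenever $\sum_{a:\,n_a=0}\zeta_a<\epsilon_0$.
\end{enumerate}
Whenever there is no minimal representation, $\max_j\|h_j\|\to\infty$ along every sequence of representations whose total variances tend to their supremum.
\end{theorem}

The mechanism in (b) is simple. A rare constituent can be absorbed into the other parts while barely changing their log-ratios. This frees a coordinate, which is then used to count a highly variable constituent twice.

\paragraph{The tolerated anisotropy}
The condition number of $\Sigma$ is the ratio of its largest and smallest eigenvalues.

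\begin{theorem}[Sharp threshold]
\label{thm:threshold}
For ilr-normal mixtures and $\psi=\ilr$, the following hold.
\begin{enumerate}[(a)]
\item If $\Sigma$ has condition number at most $m/(m-2)$, then $G$ is tight for every $\mu$.
\item For every $\kappa>m/(m-2)$, there is a $\Sigma$ of condition number $\kappa$ such that $G$ has no minimal representation for a non-empty open set of means.
\item For $m\ge5$ and every $\kappa>m/(m-4)$, there is a $\Sigma_0$ of condition number $\kappa$ with the following properties. If $\Sigma=\tau^2\Sigma_0$ with $\tau>0$, the generating representation is not minimal for any $\mu$. If $\tau$ is below a positive constant depending only on $\Sigma_0$, there is no minimal representation for any $\mu$.
\end{enumerate}
\end{theorem}

The threshold equals $3$ for three vertices and $2$ for four vertices, the sizes used in the main simulations and in the case study of \cite{PGM}. Part (c) shows that restricting the mean, even to $\mu=0$, leaves the threshold at $1+\Theta(1/m)$.

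\begin{remark}[Independent abundances]
Failure does not require correlated abundances. Let $\bp$ be obtained by normalising independent lognormal variables with log-variances $\sigma_a^2>0$. Then $m\,s(n)=\sum_a n_a(m-n_a)\sigma_a^2$. Compared with $n_a=1$, an entry $n_a=0$ loses $(m-1)\sigma_a^2$, and an entry $n_a\ge2$ gains at most $(n_a-1)(m-3)\sigma_a^2$, with equality for $n_a=2$. Hence $G$ is tight for every mean if and only if
\[
(m-3)\max_a\sigma_a^2\le(m-1)\min_a\sigma_a^2.
\]
\end{remark}

\section{Identifiability in general coordinates}
\label{sec:coordinates}

The framework of \cite{PGM} allows any $\psi$ with $m-1$ coordinates, so one may hope that a better choice makes tightness automatic. Such a map would have to be non-constant and to have the following property, which does not even ask for uniqueness of the maximiser.

\begin{definition}[Universal coordinates]
A Borel map $\psi:S^m_+\to\R^N$ is \emph{universal} if $\tr\Sigma_{A\bp}\le\tr\Sigma_{\bp}$ for all $A\in\mathcal A$ and all $\bp$ satisfying 3P, whenever both sides are finite.
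\end{definition}

\paragraph{The number of coordinates}
Write $\sqrt p=(\sqrt{p_1},\dots,\sqrt{p_m})'$.

\begin{theorem}[Dimension bound and rigidity]
\label{thm:rigid}
Let $m\ge3$, and let $\psi:S^m_+\to\R^N$ be universal and non-constant. Then $N\ge m$. If $N=m$, then
\[
\psi(p)=b+c\,O\sqrt p
\]
for some $b\in\R^m$, $c>0$ and orthogonal matrix $O$.
\end{theorem}

The bound is attained: maps of this form are universal by Lemma~\ref{lem:contraction} and the classical monotonicity of the Hellinger distance, which is the Cauchy--Schwarz inequality $\sum_i\sqrt{(Ap)_i(Aq)_i}\ge\sum_a\sqrt{p_aq_a}$. The restriction $m\ge3$ is needed, since $\psi(p)=p_1$ is universal for $m=2$.

\begin{remark}[A characterisation of the Hellinger distance]
The proof uses only that the distance $\|\psi(p)-\psi(q)\|$ does not increase under invertible stochastic matrices. For $m\ge3$, the multiples of the Hellinger distance are therefore the only such distances on $S^m_+$ that embed isometrically in $\R^m$.
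\end{remark}

\paragraph{Counterexamples within the ilr-normal model}
For smooth coordinates, failure already occurs for ilr-normal laws. It also affects $\tr(\Sigma_{\bp}^{-1})$, the quantity that \cite{PGM} penalises in order to favour dispersed proportions.

\begin{theorem}[Smooth coordinates]
\label{thm:smooth}
Let $m\ge3$ and $\psi=\chi\circ\ilr$. Assume that $\chi:\R^{m-1}\to\R^{m-1}$ is $C^1$, that $D\chi$ is everywhere invertible, and that $\|D\chi(z)\|\le Ce^{C\|z\|}$ for some $C$. Then there are $A\in\mathcal A$ and ilr-normal $\bp,\tilde\bp$ such that
\[
\tr\Sigma_{A\bp}>\tr\Sigma_{\bp}
\qquad\text{and}\qquad
\tr(\Sigma_{A\tilde\bp}^{-1})<\tr(\Sigma_{\tilde\bp}^{-1}).
\]
\end{theorem}

The hypotheses hold for the ilr. They also hold, for every $\alpha\ne0$, for orthonormal coordinates of $Pp^\alpha/(\one'p^\alpha)$ and of $Pp^\alpha$, with powers taken entrywise. Up to scale, these are the transformations of \cite{Tsagris} and \cite{Clarotto}. In all these cases both traces are independent of the labels, so $A$ describes a hull strictly larger than the generating one.

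\section*{Conclusion}

We have located two limits of the maximum-variance principle for $m\ge3$ vertices. With ilr coordinates and ilr-normal proportions, it identifies the vertices for every mean up to condition number $m/(m-2)$, and beyond this value a maximiser need not exist. Across all mixtures satisfying 3P, tightness cannot be removed by any choice of $m-1$ coordinates, and with $m$ coordinates there is only one candidate up to a similarity.

These results concern the population criterion for noiseless mixtures. They are compatible with the theorems of \cite{PGM}, whose existence statement assumes (T1). They do not imply inconsistency of the parametric likelihood estimator proposed there, because the competing proportions $A\bp$ are in general not ilr-normal. We have not determined the exact threshold at a prescribed mean, nor the corresponding threshold for $\tr(\Sigma_{\bp}^{-1})$.

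\appendix

\section{Proofs of Sections \ref{sec:background} and \ref{sec:normal}}
\label{app:normal}

\subsection{The set of representations}

\textbf{Proof of Proposition \ref{prop:rep}}:
(a) The hull of a representation with vertices $h=(h_1,\dots,h_m)$ is closed, so by 3P it contains every $h_j^*$. Hence $h^*=hA$ for a stochastic $A$, which is invertible because the $h_j^*$ are linearly independent. Since $G=hA\bp$, the proportions are $A\bp$. Conversely, every $A\in\mathcal A$ gives a representation in this way.

(b) Let $\mathcal M^*$ be the generating hull, which lies in every other hull. If its representation is the unique minimal one, then $\mathcal M_0=\mathcal M^*$ satisfies (T1), and (T2) is vacuous. Conversely, let $G$ be tight, and let $\mathcal M\ne\mathcal M^*$ be the hull of a representation. If $\mathcal M\subseteq\mathcal M_0$, it has smaller total variance than $\mathcal M^*$ by (T2). Otherwise, by (T1), it has smaller total variance than $\mathcal M_0$, whose total variance is at most that of $\mathcal M^*$ by (T2).
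\qed

\medskip
For the rest of this appendix we work in the setting of Section~\ref{sec:normal}. Write $p_a\propto\zeta_ae^{Z_a}$ with $Z\sim\mathcal N_m(0,\Gamma)$. For a tuple $W=(w_1,\dots,w_m)$ in the compact set $\mathcal W=(S^m)^m$, define
\[
Y_i=\log\sum_a w_{ia}e^{Z_a},\qquad V(W)=\frac1m\sum_{i<j}\Var(Y_i-Y_j).
\]
The function $V$ does not depend on $\mu$. It is $C^2$ up to the boundary of $\mathcal W$. Indeed, the sum inside the logarithm is at least $e^{-\|Z\|}$, so $Y_i$ and its first two derivatives in $w_i$ are bounded by $Ce^{C\|Z\|}$.

Let $\mathcal W_\zeta$ be the set of linearly independent tuples for which $\zeta=\sum_ir_iw_i$ with all $r_i>0$. It is relatively open in $\mathcal W$. The next lemma uses the familiar description of a stochastic matrix by its posterior distributions \cite{Blackwell}.

\begin{lemma}
\label{lem:posterior}
The formula $w_{ia}=A_{ia}\zeta_a/(A\zeta)_i$ defines a bijection from $\mathcal A$ onto $\mathcal W_\zeta$, under which $\tr\Sigma_{A\bp}=V(W)$. The closure of $\mathcal W_\zeta$ contains every tuple whose convex hull contains $\zeta$.
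\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:posterior}}:
With $r=A\zeta$, we have $\sum_ir_iw_i=\zeta$, and the inverse map is $A_{ia}=r_iw_{ia}/\zeta_a$. The log-ratio of $(A\bp)_i$ and $(A\bp)_j$ is $Y_i-Y_j+\log(r_i/r_j)$, so \eqref{eq:totvar} gives the identity.

Now let $W\in\mathcal W$ satisfy $\zeta=\sum_ir_iw_i$ with $r\in S^m$. Let $\bar w$ be the average of the $w_i$, and choose $\delta>0$ with $y=\zeta+\delta(\zeta-\bar w)\in S^m$. For small $t>0$, set
\[
w_i^t=(1-t)w_i+ty,\qquad r_i^t=(1-\eta)r_i+\eta/m,\qquad \eta=t\delta/(1-t).
\]
Then $r^t_i>0$ and $\sum_ir_i^tw_i^t=\zeta$. Thus $W^t$ arises by the same formula from a stochastic matrix without zero rows. The formula is continuous at such a matrix and $\mathcal A$ is dense, so $W^t$ is in the closure of $\mathcal W_\zeta$. Let $t\downarrow0$.
\qed

\medskip
Since $\mathcal W_\zeta$ is relatively open, \emph{every minimal representation gives a local maximiser of $V$ on $\mathcal W$}.

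\subsection{Maximisers of the total variance}

Call $W$ \emph{pure} if every $w_i$ is a vertex of $S^m$, and let $n_a$ count the occurrences of $e_a$. A pure tuple belongs to $\mathcal W_\zeta$ only if $n=\one$, and it then gives the generating representation.

We use the Gaussian Poincar\'e inequality \cite{Chen}: if $f$ is $C^1$ with bounded gradient, then $\Var f(Z)\le\E[\nabla f(Z)'\,\Gamma\,\nabla f(Z)]$. Its application to logarithms of sums of exponentials is standard in the study of free energies \cite{Chatterjee}.

\begin{lemma}
\label{lem:max}
The maximum of $V$ on $\mathcal W$ is $s^*$, and it is attained exactly at the pure tuples with $s(n)=s^*$. There is $\eta>0$ such that every local maximiser with $V>s^*-\eta$ is one of these tuples.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:max}}:
Let
\[
Q(W)=\frac1m\sum_{i<j}(w_i-w_j)'\,\Gamma\,(w_i-w_j).
\]
At a pure tuple, $V=Q=s(n)$. As $\Gamma$ is positive definite on $\R^m_0$, the function $Q$ is strictly convex in each $w_i$ separately. Its maximisers are therefore pure, so $\max Q=s^*$, and $Q<s^*$ at every tuple that is not pure.

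The gradient of $Y_i$ in $Z$ is the vector $u_i\in S^m$ with $u_{ia}\propto w_{ia}e^{Z_a}$, which has the same support as $w_i$. If $W$ is not pure, the Poincar\'e inequality gives
\[
V(W)\le\E\,Q(u_1,\dots,u_m)<s^*.
\]
This proves the first statement.

Let $W^0$ be a maximiser, with $w_i^0=e_a$, and let $b\ne a$. Denote by $\partial$ the derivative obtained by moving $w_i$ in the direction $e_b-e_a$. At $W^0$, all the $Y_j$ are coordinates of $Z$, and $\partial Y_i=e^{Z_b-Z_a}-1$. Jointly Gaussian variables satisfy $\Cov(X_1,e^{X_2})=\Cov(X_1,X_2)\,\E e^{X_2}$, so
\[
\partial V(W^0)=\frac2m\sum_{j\ne i}\Cov\big(Y_i-Y_j,\,e^{Z_b-Z_a}\big)=e^{T_{ab}/2}\,\partial Q(W^0).
\]
Along the edge from $e_a$ to $e_b$, the function $Q$ is strictly convex and its final value is at most its initial value. Hence $\partial Q(W^0)<0$, and so $\partial V(W^0)<0$.

By continuity, these finitely many derivatives of $V$ remain negative near $W^0$. For every $W\in\mathcal W$, the difference $W-W^0$ is a non-negative combination of the corresponding directions. If $W\ne W^0$ is near $W^0$, moving it towards $W^0$ therefore increases $V$, and $W$ is not a local maximiser. Outside such open neighbourhoods of the finitely many maximisers, compactness gives $V\le s^*-\eta$ for some $\eta>0$.
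\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:dichotomy}}:
Let $n$ attain $s^*$, and let $W^0$ be a pure tuple with these multiplicities. Put
\[
\epsilon=\sum_{a:\,n_a=0}\zeta_a,\qquad w_i=(1-\epsilon)w_i^0+\sum_{a:\,n_a=0}\zeta_ae_a .
\]
The weights $r_i=\zeta_a/((1-\epsilon)n_a)$, where $w_i^0=e_a$, sum to one and give $\sum_ir_iw_i=\zeta$. By Lemmas~\ref{lem:posterior} and~\ref{lem:max} and the Lipschitz continuity of $V$,
\begin{equation}
s^*-C\epsilon\le\sup_{A\in\mathcal A}\tr\Sigma_{A\bp}\le s^*,
\label{eq:sandwich}
\end{equation}
where $C>0$ depends only on $\Sigma$. A suitable choice of $\mu$ makes $\epsilon$ arbitrarily small, which proves the formula for the supremum.

In case (a), the generating representation attains $s^*$. Any representation attaining $s^*$ is pure, and hence is the generating one. Proposition~\ref{prop:rep} gives tightness.

In case (b), take $\epsilon_0=\eta/C$. By \eqref{eq:sandwich}, a minimal representation would give a local maximiser with $V>s^*-\eta$. By Lemma~\ref{lem:max}, this tuple would be pure with value $s^*$. This is impossible, since pure tuples in $\mathcal W_\zeta$ have value $\tr\Sigma<s^*$.

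Finally, suppose that the vertices $h^*A_k^{-1}$ of a maximising sequence have a bounded subsequence. Along it, $A_k^{-1}$ is bounded, so a further subsequence of $A_k$ converges to some $A\in\mathcal A$. By continuity, $A$ attains the supremum.
\qed

\subsection{The condition number}

\textbf{Proof of Theorem \ref{thm:threshold}}:
For any non-zero vector $n$ of $m$ non-negative integers, put $L_n=\diag(n)-nn'/(\one'n)$, so that
\[
x'L_nx=\min_{c\in\R}\sum_an_a(x_a-c)^2.
\]
If $\one'n=m$, then $s(n)=\tr(\Gamma L_n)$. Let $K$ be the support of $n$, let $r=m-|K|$, and let $P_K$ be the orthogonal projector onto the vectors of $\R^m_0$ supported in $K$. Since $n_a\ge1$ on $K$, the matrix $L_n-P_K$ is positive semidefinite, and its range lies in that of $P_K$. The matrix $P-P_K$ is a projector of rank $r$. If $\lambda_+$ and $\lambda_-$ are the largest and smallest eigenvalues of $\Sigma$, then
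\begin{equation}
\tr(\Gamma L_n)-\tr\Gamma=\tr\big(\Gamma(L_n-P_K)\big)-\tr\big(\Gamma(P-P_K)\big)\le\lambda_+\tr(L_n-P_K)-\lambda_-r .
\label{eq:split}
\end{equation}
For $2\le|K|\le m-1$ and $\kappa\ge1$, the matrix $\Gamma_K=\kappa P_K+(P-P_K)$ has condition number $\kappa$ on $\R^m_0$, and its positive multiples give equality in \eqref{eq:split}.

(a) Let $\one'n=m$. Then $\|n\|^2=m+\sum_a(n_a-1)^2\ge m+\sum_a|n_a-1|=m+2r$. Hence
\[
\tr(L_n-P_K)=m-\frac{\|n\|^2}m-(m-r-1)\le r\,\frac{m-2}m .
\]
If $\lambda_+/\lambda_-\le m/(m-2)$, then \eqref{eq:split} gives $s(n)\le\tr\Sigma$ for all $n$, and Theorem~\ref{thm:dichotomy}(a) applies.

(b) For $n=(2,1,\dots,1,0)'$ and $\Gamma=\Gamma_K$, we obtain $s(n)-\tr\Sigma=\kappa(m-2)/m-1>0$. Theorem~\ref{thm:dichotomy}(b) applies.

(c) Let $n$ have $\lfloor(m-1)/2\rfloor$ entries equal to $2$, one entry equal to $1$ if $m$ is even, and zeros elsewhere. Then $\one'n=m-1$ and $r=\lceil m/2\rceil$. Since $\|n\|^2\le2(m-1)$, we have $\tr(L_n-P_K)\ge r-2$. Take $\Gamma=\tau^2\Gamma_K$. As $r/(r-2)\le m/(m-4)<\kappa$,
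\[
\tr(\Gamma L_n)-\tr\Gamma\ge\tau^2\big(\kappa(r-2)-r\big)>0.
\]
For any $\mu$, let $w_1,\dots,w_{m-1}$ list the $e_a$ with multiplicities $n_a$, and let $w_m=\zeta$. By Lemma~\ref{lem:posterior}, $W$ is in the closure of $\mathcal W_\zeta$. Discarding the last square below gives
\[
V(W)=\E\min_c\sum_{i=1}^m(Y_i-\E Y_i-c)^2\ge\E\min_c\sum_an_a(Z_a-c)^2=\tr(\Gamma L_n)>\tr\Sigma .
\]
Thus the generating representation is not minimal.

It remains to treat small $\tau$. Write $Z=\tau X$ with $X\sim\mathcal N_m(0,\Gamma_K)$, and move $w_i$ in a unit direction $v\in\R^m_0$. The first two derivatives of $Y_i$ are $\xi$ and $-\xi^2$, where $\xi=\sum_av_ae^{Z_a}/\sum_aw_{ia}e^{Z_a}$. For $\tau\le1$, Taylor's formula and $\one'v=0$ give
\[
|\xi-\tau v'X|\le C\tau^2\|X\|^2e^{2\|X\|},\qquad |Y_j|\le\tau\|X\|,
\]
with $C$ depending only on $m$. Therefore, uniformly in $W$, $i$ and $v$,
\[
\partial_v^2V=\frac2m\sum_{j\ne i}\big[\Var\xi-\Cov(\xi^2,Y_i-Y_j)\big]=\frac{2(m-1)}m\,\tau^2v'\Gamma_Kv+O(\tau^3).
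\]
For small $\tau$, the function $V$ is then strictly convex in each $w_i$, so all its local maximisers are pure. Whatever $\mu$ is, a minimal representation would have to be the generating one, which we have excluded.
\qed

\section{Proofs of Section \ref{sec:coordinates}}
\label{app:coordinates}

Throughout this appendix, $d(p,q)=\|\psi(p)-\psi(q)\|$. Affine maps from $S^m$ into itself are identified with stochastic matrices; the injective ones form $\mathcal A$.

\subsection{From variances to distances}

\begin{lemma}
\label{lem:contraction}
A Borel map $\psi$ is universal if and only if
\begin{equation}
d(Ap,Aq)\le d(p,q)\qquad\text{for all }A\in\mathcal A\text{ and }p,q\in S^m_+.
\label{eq:contraction}
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:contraction}}:
For an independent copy $\tilde\bp$ of $\bp$, we have $\tr\Sigma_{\bp}=\frac12\E\,d(\bp,\tilde\bp)^2$, so \eqref{eq:contraction} suffices. Conversely, fix $A,p,q$. Let $\nu$ be a law giving positive weight to each point of a countable dense subset of $S^m_+$, with weights decreasing fast enough for $\psi$ and $\psi\circ A$ to be square integrable. The law $(1-\epsilon)(\delta_p+\delta_q)/2+\epsilon\nu$ satisfies 3P. Apply universality to it and let $\epsilon\downarrow0$.
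\qed

\medskip
The next lemma is a version of Chentsov's theorem \cite{Chentsov}. We include a proof because only matrices of one size are available here.

\begin{lemma}
\label{lem:chentsov}
Let $m\ge3$, and let $g_p$, for $p\in S^m_+$, be positive semidefinite quadratic forms on $\R^m_0$. Suppose that $g_{Ap}(Av)\le g_p(v)$ for all $p$, $v$ and all stochastic $A$ without zero rows. Then $g_p(v)=c\sum_av_a^2/p_a$ for a constant $c\ge0$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:chentsov}}:
For $0<\theta<1$, let $A^\theta_{ij}$ pool coordinates $i$ and $j$ and split their sum in the ratio $\theta:1-\theta$. If $\theta=p_i/(p_i+p_j)$, this matrix fixes $p$, annihilates $e_i-e_j$, and fixes every $v\in\R^m_0$ with $v_i/p_i=v_j/p_j$. For such $v$, we have $g_p(v)\le g_p(v+t(e_i-e_j))$ for all real $t$. The associated bilinear form therefore vanishes on the pair $(e_i-e_j,v)$. It follows that, for some numbers $c_{ij}=c_{ji}$,
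\[
g_p(e_i-e_j,v)=c_{ij}\,(v_i/p_i-v_j/p_j)\qquad\text{for all }v\in\R^m_0 .
\]
Adding these identities around a triple of distinct indices gives
\[
(c_{ij}-c_{ik})(v_i/p_i-v_j/p_j)+(c_{jk}-c_{ik})(v_j/p_j-v_k/p_k)=0 .
\]
The two differences of ratios can be prescribed freely, by taking $v_a=p_a(x_a-p'x)$ with $x\in\R^m$. Hence all $c_{ij}$ coincide, and $g_p(v)=c(p)\sum_av_a^2/p_a$.

Now let $q=A^\theta_{ij}p$ for any $\theta\in(0,1)$, and let $k\ne i,j$. The matrix sends $e_k-p$ to $e_k-q$, so $c(q)(1/q_k-1)\le c(p)(1/p_k-1)$. Since $q_k=p_k$ and the roles of $p$ and $q$ can be exchanged, $c(q)=c(p)$. Thus $c$ is constant along every line of direction $e_i-e_j$ in $S^m_+$. It is therefore locally constant, and hence constant.
\qed

\subsection{Automatic regularity}

The first step below is related to the rectifiability of curves with increasing chords and of self-contracted curves \cite{Rote,DDDL}. We give a direct argument.

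\begin{lemma}
\label{lem:regular}
Let $m\ge3$, and let $\psi:S^m_+\to\R^N$ be non-constant and satisfy \eqref{eq:contraction}. Then $\psi$ is locally Lipschitz and, after multiplication by a positive constant,
\begin{equation}
\lim_{x\to p,\ t\downarrow0}\frac{d(x,x+tv)}t=\frac12\Big(\sum_a\frac{v_a^2}{p_a}\Big)^{1/2}\qquad\text{for all }p\in S^m_+,\ v\in\R^m_0 .
\label{eq:speed}
\end{equation}
Moreover, $\psi$ extends continuously to $S^m$, where \eqref{eq:contraction} holds for all stochastic matrices.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:regular}}:
\emph{Finite length.} Fix distinct $x,y\in S^m_+$, and put $\ell=\|x-y\|$ and $\gamma(t)=\psi((1-t)x+ty)$ for $t\in[0,1]$. Homotheties with centre in $S^m$ and ratio in $(0,1]$ belong to $\mathcal A$. Hence $f_s(t)=\|\gamma(t)-\gamma(s)\|^2$ is non-increasing on $[0,s]$ and non-decreasing on $[s,1]$. Consequently,
\[
2\langle\gamma(t)-\gamma(0),\gamma(s)-\gamma(0)\rangle=f_0(t)+f_0(s)-f_s(t)
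\]
has bounded variation in $t$, for each $s$. Finitely many of the vectors $\gamma(s)-\gamma(0)$ span all the others, so $\gamma$ has finite total variation $L$. For every integer $k\ge1$, there are thus $x_k,y_k\in S^m_+$ with $\|x_k-y_k\|=\ell/k$ and $d(x_k,y_k)\le L/k$.

\emph{Lipschitz bound.} Let $p,q\in S^m_+$ satisfy $\min_ap_a\ge\delta$ and $0<\|p-q\|\le\delta\ell/2$. Put $k=\lfloor\delta\ell/(2\|p-q\|)\rfloor$. Let $B$ be a multiple of an orthogonal map of $\R^m_0$ that sends $y_k-x_k$ to $q-p$. Then $0<\|B\|\le\delta/2$. As $S^m$ has diameter less than $2$, the map $z\mapsto p+B(z-x_k)$ belongs to $\mathcal A$. It sends $(x_k,y_k)$ to $(p,q)$, so
\[
d(p,q)\le L/k\le4L\|p-q\|/(\delta\ell).
\]
Thus $\psi$ is locally Lipschitz. By continuity, \eqref{eq:contraction} extends to stochastic matrices without zero rows.

\emph{The limit.} Fix $p$. By Rademacher's theorem, there are points of differentiability $p^k\to p$. Passing to a subsequence, $D\psi(p^k)$ converges to a linear map $\Lambda$. If $0<\lambda<1$ and $x,y\in S^m_+$ satisfy $y\ge\lambda x$ entrywise, then $z\mapsto y+\lambda(z-x)$ belongs to $\mathcal A$. For $x$ and $p^k$ close to $p$, and for small $t$, this gives
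\[
d(p^k,p^k+\lambda tv)\le d(x,x+tv)\le d(p^k,p^k+tv/\lambda).
\]
Divide by $t$, and let $x\to p$ and $t\downarrow0$, then $k\to\infty$, and finally $\lambda\uparrow1$. The limit in \eqref{eq:speed} exists and equals $\|\Lambda v\|$. Its square is a quadratic form $g_p(v)$, to which Lemma~\ref{lem:chentsov} applies. The constant $c$ is positive, since otherwise $D\psi=0$ almost everywhere and $\psi$ is constant. Rescaling gives \eqref{eq:speed}.

\emph{Extension.} The right-hand side of \eqref{eq:speed} is at most $\sum_a|v_a|/(2\sqrt{p_a})$. Integration along the segment from $p$ to $q$ yields $d(p,q)\le\sum_a|\sqrt{p_a}-\sqrt{q_a}|$. Hence $\psi$ is uniformly continuous and extends to $S^m$. The last claim follows by continuity.
\qed

\subsection{The dimension bound and rigidity}

\textbf{Proof of Theorem \ref{thm:rigid}}:
Rescale and extend $\psi$ by Lemmas~\ref{lem:contraction} and~\ref{lem:regular}, and put $a_i=\psi(e_i)$. We repeatedly use the following observation: if two stochastic matrices induce mutually inverse bijections between two subsets of $S^m$, these bijections preserve $d$.

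\emph{Step 1: distances from the vertices.} Suppose that $p_i=q_j<1$. Consider the stochastic matrix whose $i$-th column is $e_j$ and whose other columns are all $(q-q_je_j)/(1-q_j)$. It sends $(e_i,p)$ to $(e_j,q)$, and there is a similar matrix in the opposite direction. Hence there is a function $\rho$ on $[0,1]$ such that
\begin{equation}
\|\psi(p)-a_i\|^2=\rho(p_i)\qquad\text{for all }p\in S^m\text{ and all }i.
\label{eq:rho}
\end{equation}
In particular, $\|a_i-a_j\|^2=\rho(0)$ for $i\ne j$. A stochastic matrix can send $(e_1,e_2)$ to any pair of points, so $d^2\le\rho(0)$ everywhere. As $\psi$ is not constant, $\rho(0)>0$.

\emph{Step 2: the dimension.} Let $F_k$ be the face spanned by $e_1,\dots,e_k$, and let $N_k$ be the dimension of the affine hull of $\psi(F_k)$. The set $\psi(F_2)$ is connected and contains $a_1\ne a_2$. By \eqref{eq:rho}, it lies on a sphere centred at $a_3$. A line meets a sphere in at most two points, so $N_2\ge2$.

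For $3\le k\le m$, let $H_k=\{p\in F_k:p_{k-1}=p_k\}$. Pooling these two coordinates and splitting them evenly are mutually inverse bijections between $H_k$ and $F_{k-1}$. Thus $\psi(H_k)$ is isometric to $\psi(F_{k-1})$, and its affine hull has dimension $N_{k-1}$. By \eqref{eq:rho}, $\psi(H_k)$ lies in the hyperplane of points equidistant from $a_{k-1}$ and $a_k$. That hyperplane does not contain $a_k$, so $N_k\ge N_{k-1}+1$. It follows that $N\ge N_m\ge m$.

Assume from now on that $N=m$. Then $N_k=k$ for all $2\le k\le m$.

\emph{Step 3: the image of an edge.} The set $\psi(F_2)$ lies in a plane and on a sphere, and hence on a circle of some radius $R>0$. Parametrise it by $\psi(\cos^2\theta,\sin^2\theta,0,\dots,0)$, for $0\le\theta\le\pi/2$. By pooling and splitting, this curve has the same mutual distances as
\[
\psi\Big(\cos^2\theta,\frac{\sin^2\theta}{m-1},\dots,\frac{\sin^2\theta}{m-1}\Big).
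\]
For $0<\theta<\pi/2$, the argument runs along a segment in $S^m_+$. By Lemma~\ref{lem:regular}, the curve is locally Lipschitz there and has unit speed. It is also locally injective, because the base point $x$ in \eqref{eq:speed} is allowed to move. It therefore travels along the circle in a fixed direction, covering the angle $\theta/R$ by time $\theta$. Since it starts at $a_1$,
\begin{equation}
\rho(\cos^2\theta)=2R^2\big(1-\cos(\theta/R)\big),\qquad 0\le\theta\le\pi/2 .
\label{eq:circle}
\end{equation}

\emph{Step 4: the radius.} Let $\Pi$ exchange the last two coordinates. It preserves $d$, so $\psi(p)\mapsto\psi(\Pi p)$ is a well-defined isometry of $\psi(S^m)$, which extends to an isometry of $\R^m$. This isometry exchanges $a_{m-1}$ and $a_m$. It fixes every point of $\psi(H_m)$, whose affine hull is the hyperplane equidistant from $a_{m-1}$ and $a_m$. It is thus the reflection in that hyperplane, and \eqref{eq:rho} gives
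\[
d(p,\Pi p)=\frac{|\rho(p_{m-1})-\rho(p_m)|}{\sqrt{\rho(0)}} .
\]
Take $p\in S^m_+$ with last coordinates $t-\epsilon$ and $t+\epsilon$, where $0<t<1/2$, and keep its other coordinates fixed. Divide by $2\epsilon$ and let $\epsilon\downarrow0$. By \eqref{eq:speed}, the derivative $\dot\rho$, which exists by \eqref{eq:circle}, satisfies $\dot\rho(t)^2=\rho(0)/(2t)$. Differentiating \eqref{eq:circle} and squaring, we obtain
\[
\rho(0)\sin^2\theta=2R^2\sin^2(\theta/R),\qquad\pi/4<\theta<\pi/2 .
\]
Both sides are analytic, so they agree for all real $\theta$. Comparing their first positive zeros gives $R=1$. By \eqref{eq:circle}, $\rho(t)=2-2\sqrt t$ on $[0,1]$.

\emph{Step 5: the map.} Since $\|a_i-a_j\|^2=2$ for $i\ne j$, we may assume, after an isometry of $\R^m$, that $a_i=e_i$. Then $\|\psi(p)-e_i\|=\|\sqrt p-e_i\|$ for all $i$. Hence $\psi(p)$ is either $\sqrt p$ or its mirror image in the hyperplane $\{x:\one'x=1\}$. On the connected set $S^m_+$ we have $\one'\sqrt p>1$, so by continuity the same alternative holds throughout. In either case, $\psi$ has the stated form.
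\qed

\subsection{Smooth coordinates}

\textbf{Proof of Theorem \ref{thm:smooth}}:
Put $g_p(v)=\|D\psi(p)v\|^2$, and suppose that $g_{Ap}(Av)\le g_p(v)$ for all $p$, $v$ and $A\in\mathcal A$. By continuity and Lemma~\ref{lem:chentsov}, $g_p(v)=c\sum_av_a^2/p_a$, with $c>0$ because $D\psi$ is invertible. The map $x\mapsto\psi(x_1^2,\dots,x_m^2)/(2\sqrt c)$ is then a $C^1$ local Riemannian isometry from an open subset of the unit sphere of $\R^m$ into $\R^{m-1}$. It sends a small geodesic ball onto a Euclidean ball of the same radius and volume. This is impossible in dimension $m-1\ge2$, where the spherical ball has strictly smaller volume.

There are therefore $q\in S^m_+$ and $A\in\mathcal A$ such that the invertible matrix $J=D\psi(Aq)\,A\,D\psi(q)^{-1}$ has operator norm greater than one. Given a positive definite $M$, let $X\sim\mathcal N_{m-1}(0,M)$, and define the ilr-normal composition $\bp$ by
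\[
\ilr(\bp)=\ilr(q)+\tau\,D\chi(\ilr q)^{-1}X .
\]
The map $z\mapsto\ilr(A\ilr^{-1}z)$ has bounded derivative, since the gradient of each $x\mapsto\log\sum_aA_{ia}e^{x_a}$ lies in $S^m$. By the growth condition and dominated convergence, $(\psi(\bp)-\psi(q))/\tau\to X$ and $(\psi(A\bp)-\psi(Aq))/\tau\to JX$ in mean square as $\tau\downarrow0$. Hence
\[
\tau^{-2}\Sigma_{\bp}\to M,\qquad\tau^{-2}\Sigma_{A\bp}\to JMJ' .
\]
Choose $x$ with $\|Jx\|>\|x\|$. For $M=xx'+\epsilon I$ and small $\epsilon>0$, we have $\tr(JMJ')>\tr M$. Taking $\tau$ small gives the first inequality.

For the second, choose $z$ with $\|J'z\|>\|z\|$, and put $M^{-1}=J'zz'J+\epsilon I$. As $\epsilon\downarrow0$, we have $\tr\big((JMJ')^{-1}\big)\to\|z\|^2$ and $\tr(M^{-1})\to\|J'z\|^2$. Taking first $\epsilon$ and then $\tau$ small gives the required $\tilde\bp$.
\qed

\end{document}
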